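# A Cube-Root Law for Combining the Outputs of Classifiers, on Average over Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $M$ arbitrary classification rules are trained on one growing sample, and that a combined classifier with no further data must match whichever rule is currently best. We first consider combined classifiers that see a new point only through the outputs of the rules fitted to initial segments of the sample. Their minimax excess error, averaged over the sample sizes $n\le N$, is of order $(\log M/N)^{1/3}$. Against the best function of the $M$ outputs it is of order $(K^M/N)^{1/3}$, for a fixed number $K$ of classes. Both rates are capped at one. For unrestricted procedures, and $N/\log M$ large, we prove a lower bound of order $\min\{(\log M/N)^{1/3},(\log M)^{3/5}N^{-2/5}\}$. Thus the cube root remains optimal when $\log M\ge N^{1/4}$, and the usual square-root rate is unattainable even for two classifiers.

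## 1. Introduction

Let $(X,Y)$ be a random pair in which the feature $X$ takes values in a measurable space and the class $Y$ takes values in $\{0,\dots,K-1\}$, $K\ge2$. Its distribution is unknown, and one observes independent copies $\mathbf T_n=((X_1,Y_1),\dots,(X_n,Y_n))$. A classifier $g_n$ built from these data is judged by its conditional error rate
$$\mathrm{err}(g_n)=\mathbf P\{g_n(X)\ne Y\mid \mathbf T_n\}.$$
Given $M\ge 2$ such classifiers $g_{n,1},\dots,g_{n,M}$, one would like to combine them into a classifier that is about as good as the best of them. The difficulty is that every observation available for this purpose has already been used in training.

Mojirsheibani [11, 12] takes a vote among the training points at which the $M$ predictions agree, or nearly agree, with those at the new point. The theorem of [12] states that this vote is almost surely, in the limit, at least as good as each individual classifier. Its assumptions include marginal densities, continuous posterior probabilities, connected and shrinking cells, and a bound on a shatter coefficient. We ask what can be achieved, and at what rate, when nothing is assumed about the distribution or the individual rules.

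The standard assumption-free results use weaker benchmarks. Oracle inequalities for data splitting and cross-validation [1, 5, 16] compare with rules trained on part of the sample. Exponential weighting [4] competes with the full-sample rules at rate $\sqrt{\log M/N}$ on average over $n\le N$, but only against one index $m$ kept for all $n$. The best rule, however, commonly changes as the sample grows [7], and tracking bounds [9] deteriorate with the number of changes. We allow the best rule to depend on $n$ and on the sample in any way.

We show that the average excess error of the best combined classifier, as defined in Section 2, then follows a cube-root law (Theorems 1 and 2). A hold-out set of size $n^{2/3}(\log M)^{1/3}$ attains the rate. No way of choosing the combination improves on it, including stacking [17] and cross-validation. Theorem 3 shows that a polynomial loss persists for procedures that use the raw features and refit the rules at will. For those procedures we obtain the exact rate only when $\log M\ge N^{1/4}$. For fixed $M$ we place the exponent between $1/3$ and $2/5$, and do not determine it.

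The upper bounds are elementary, and the main contribution is in the lower bounds. The closest earlier limitations that we know are those of Luo and Barber [10] for black-box tests of algorithms, and of Nachum, Urbanke and Weinberger [13] for the cross-validation estimate. They concern testing or estimation at one sample size, and do not bound the error of a combined classifier. The exponents $1/3$ and $2/5$ also occur as upper bounds for leaderboards, in Blum and Hardt [2] and Hardt [8], where the competitors cannot see the validation data. Elder [6] used priors under which a data-chosen quantity stays uncertain after many observations, and our constructions share this feature.

## 2. The Proposed Method

For each $s\ge1$, let $g_{s,1},\dots,g_{s,M}$ be arbitrary measurable classifiers built from the first $s$ observations, and put
$$\widehat{\mathbf W}_s(x)=(g_{s,1}(x),\dots,g_{s,M}(x)).$$
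We treat two benchmarks, each given by a pool $\mathcal P_s$ of at most $e^b$ classifiers.

* **Case I.** The pool consists of the individual classifiers, and $b=\log M$.
* **Case II.** The pool consists of all classifiers of the form $f(\widehat{\mathbf W}_s(x))$, and $b=K^M\log K$. Its best member is the ideal combination $\psi^*$ of [12].

For a sequence of classifiers $\psi_n$ based on $\mathbf T_n$, define the best error in the pool, the regret and the average regret by
$$e_n=\min_{g\in\mathcal P_n}\mathrm{err}(g),\qquad r_n=\mathrm{err}(\psi_n)-e_n,\qquad R_N=\frac1N\sum_{n=1}^N\mathbf E\,r_n .$$
If the pool were fixed in advance, minimizing the empirical error would give $R_N\le\sqrt{2b/N}$.

By a *combined classifier* we mean one of the form
$$\psi_n(x)=\phi_n\big(\widehat{\mathbf W}_1(x),\dots,\widehat{\mathbf W}_n(x)\big).\tag{1}$$
The map $\phi_n$ may depend in any way on the individual rules, on $\mathbf T_n$ including its features, and on independent randomization. Error rates are conditional on the randomization as well. This class contains the rules of [11, 12], stacking of predicted classes, and cross-validated selection followed by refitting.

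We use two combined classifiers. For $s<n$, let $\widehat{\mathrm{err}}_{s,n}(g)$ be the fraction of the observations $s+1,\dots,n$ that $g$ misclassifies.

The *hold-out rule* puts
$$k_n=\lceil b^{1/3}n^{2/3}\rceil,\qquad s(n)=n-k_n,$$
and minimizes $\widehat{\mathrm{err}}_{s(n),n}$ over $\mathcal P_{s(n)}$.

The *archive rule* keeps all earlier fits, in the spirit of the prefix methods of monotone learning [3]. It minimizes
$$\widehat{\mathrm{err}}_{s,n}(g)+\mathrm{pen}(s,n),\qquad \mathrm{pen}(s,n)=\sqrt{\frac{b+5\log n}{2(n-s)}},$$
over $1\le s<n$ and $g\in\mathcal P_s$. If the number of classifiers varies with $s$, then $b$ is replaced in the penalty by its value for $\mathcal P_s$.

Both rules break ties in a fixed order, and use $g_{n,1}$ when there is nothing to minimize over.

## 3. Performance of the Combined Classifiers

We begin with a tool for the lower bounds, which are built in a model where features are disclosed in installments. Let $\theta$ be a random parameter with finitely many values. Given $\theta$, let $(Y,V_1,\dots,V_J)$ be a random vector with finitely many values, and call $V_j$ the $j$th *layer*. Fix integers $1\le n_1<\dots<n_J\le N$. Layer $j$ is *open* at sample size $n$ if $n\ge n_j$. The sizes $n\le N$ at which exactly $j$ layers are open form *phase* $j$.

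The statistician should see only the training labels and the open layers of the training points and the new point. Shamir's secret sharing [14] enforces this within ordinary iid sampling.

**Lemma.** *Let $\eta>0$. There are a finite-valued random key $\mathbf p$, independent of $\theta$, and a finite-valued feature $X$ with the following properties. The feature is a function of $\mathbf p$, the layers, and an independent tag, which is uniform on more than $(N+1)^2/\eta$ values and is a component of $X$. If $n\le N$ and $n+1$ points are drawn independently given $(\theta,\mathbf p)$, then, conditionally on any distinct values of their tags:*

(a) *The open layers of all $n+1$ points can be computed from their $n+1$ features.*

(b) *There is a random variable $\xi$, independent of $\theta$ and of all labels and layers, such that the feature of each point is a function of $\xi$ and its own open layers.*

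**Proof.** Encode the layers as elements of a sufficiently large finite field $\mathbb F$, and let the tag $\tau$ be uniform on $\mathbb F\setminus\{0\}$. For each $j$ and each $t\ne0$, let $p_{j,t}$ be an independent uniform polynomial of degree at most $n_j$. These polynomials form the key. Put
$$X=\Big(\tau,\ (p_{j,t}(\tau))_{j,t},\ (V_j+p_{j,\tau}(0))_j\Big).$$
If $n\ge n_j$, the $n+1$ evaluations determine every $p_{j,t}$. This proves (a).

If $n<n_j$, the values of each $p_{j,t}$ at $0$ and at the $n+1$ tags are independent and uniform. Distinct points use distinct polynomials to mask $V_j$. Hence all entries belonging to closed layers are jointly uniform, whatever $\theta$, the labels and the layers may be. Let $\xi$ consist of these entries and the polynomials of the open layers. This proves (b). ∎

**Remark A.**
Each value of $(\theta,\mathbf p)$ gives a distribution of $(X,Y)$, so a lower bound on a prior average holds for at least one distribution. Tags collide with probability less than $\eta$. By (a), a classifier described in terms of open layers becomes an ordinary classifier, which we let predict a fixed class when tags collide. If the training tags are distinct, this changes its conditional error by at most $\eta$.

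We can now state the main results. The first gives the upper bounds.

**Theorem 1.** *In Cases I and II, the following hold for all individual rules and all distributions.*

(a) *The hold-out rule satisfies $R_N\le4(b/N)^{1/3}$ for every $N$.*

(b) *For every $N$ and $0<\epsilon\le1$, the archive rule satisfies*
$$\mathbf E\,\#\{n\le N: r_n>\epsilon\}\le 32\,(b+5\log N)/\epsilon^3 .$$

(c) *The archive rule satisfies $\limsup_n r_n\le0$ almost surely, even if $M=M_n$ grows at an arbitrary rate.*

The second shows that the cube root cannot be improved by any combined classifier.

**Theorem 2.** *Let $M\ge2$ and $N\ge1$. Put $h=\lfloor\log_2M\rfloor$ in Case I and $h=K^{M-2}$ in Case II, and let*
$$\epsilon=\tfrac1{80}\min\{1,h/N\}^{1/3}.$$
*There are $M$ individual rules on a finite feature space such that, for every sequence of combined classifiers of the form (1), some distribution satisfies*
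$$\mathbf E\,\#\{n\le N:r_n>\epsilon\}\ge N/5\qquad\text{and}\qquad R_N\ge\epsilon/6 .$$

The third removes the restriction (1).

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. In each situation below, there are $M\ge2$ individual rules on a finite feature space such that every classification rule, possibly randomized, obeys the stated bound for some distribution.*

(a) *In Case I, for any $M\ge 2$ and $N\ge C\log M$,*
$$R_N\ge c\min\Big\{\Big(\frac{\log M}{N}\Big)^{1/3},\ \frac{(\log M)^{3/5}}{N^{2/5}}\Big\}.$$

(b) *In Case II, for any $M\ge2$ and $N\ge CK^{M-2}$,*
$$R_N\ge c\,(K^{M-2}/N)^{2/5}.$$

**Remark B.**
Theorems 1 and 2 give
$$\sup_{\text{rules}}\ \inf_{\psi\text{ as in (1)}}\ \sup_{\text{distributions}}R_N\ \asymp\ \min\{1,(b/N)^{1/3}\}.$$
The constants are absolute in Case I and depend only on $K$ in Case II. Theorem 2 also shows that the exponent 3 in Theorem 1(b) is sharp. Theorem 1(c) gives the conclusion of [12], for a different combined classifier, without any of its conditions. The rules and distributions in Theorems 2 and 3 are artificial and depend on $N$.

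**Remark C.**
The lower bounds need one distribution to be hard at most sample sizes. A newly arrived classifier can be assessed to within $\epsilon$ from about $b/\epsilon^2$ further observations, so new weak signals must keep arriving. But signals already learned push the class probabilities away from a tie, after which a new weak signal rarely changes the decision. Both constructions restore the tie by disclosing the label on a small set, chosen so that the old signals are exactly uninformative elsewhere.

**Proof of Theorem 1.**

STEP 1. The hold-out rule.

Suppose $s(n)\ge1$ and condition on $\mathbf T_{s(n)}$. By Hoeffding's lemma, the maximum of $\mathrm{err}(g)-\widehat{\mathrm{err}}_{s(n),n}(g)$ over the pool has expectation at most $\sqrt{b/(2k_n)}$. The smallest empirical error has expectation at most $e_{s(n)}$. Therefore
$$\mathbf E\,\mathrm{err}(\psi_n)\le\mathbf E\,e_{s(n)}+2^{-1/2}(b/n)^{1/3}.$$

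The function $x-b^{1/3}x^{2/3}$ is nonpositive for $0\le x\le b$, and has derivative in $(0,1)$ for $x\ge b$. Since $s(1)\le0$, the sequence $s(n)$, $n\le N$, takes every value $1,\dots,s(N)$. Choose one $n$ for each of these values, and bound the error by 1 at the remaining sample sizes, of which there are at most $k_N$. This gives
$$NR_N\le k_N+2^{-1/2}\sum_{n\le N}(b/n)^{1/3}\le4b^{1/3}N^{2/3}.$$

STEP 2. The archive rule.

Let $n\ge2$. By Hoeffding's inequality, outside an event of probability at most $2n^{-4}$, every empirical error used at size $n$ is within its penalty of the true error. In that case
$$\mathrm{err}(\psi_n)\le\min_{s<n}\{e_s+2\,\mathrm{pen}(s,n)\}.\tag{2}$$
By the Borel–Cantelli lemma, (2) holds almost surely for all large $n$. For fixed $s$ the penalty tends to zero. Thus $\limsup_n\mathrm{err}(\psi_n)\le\inf_se_s$, which proves (c).

For (b), put $k=\lceil8(b+5\log N)/\epsilon^2\rceil$ and $\bar e_n=\min_{s\le n}e_s$. If $k<n\le N$ and (2) holds, then
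$$r_n\le\bar e_{n-k}-\bar e_n+\epsilon/2 .$$
The differences $\bar e_{n-k}-\bar e_n$ are nonnegative and sum to at most $k$, so at most $2k/\epsilon$ of them exceed $\epsilon/2$. The expected count is therefore at most $k+2k/\epsilon+1$, which implies (b). ∎

In the remaining proofs $Y$ is uniform on two of the classes, which we rename $\pm1$. We use the bounds $x\le\operatorname{artanh}x\le1.1x$ for $0\le x\le1/2$. The number $\eta$ is chosen last, as small as needed.

**Proof of Theorem 2.**

STEP 1. The distributions.

Put
$$H=\min\{h,N\},\qquad\delta=\tfrac16(H/N)^{1/3},\qquad\Delta=\lceil H/(72\delta^2)\rceil .$$
Let $n_j=1+(j-1)\Delta$, and let $J$ be the last index with $n_J\le N$. Then $(J-1)\delta\le72N\delta^3/H=1/3$.

Each phase has $L$ *blocks*, where $(1-2^{-N})^L\le\eta$. Each block has its own uniform random sign vector $\sigma\in\{\pm1\}^H$. These independent vectors form $\theta$. Given $Y$ and $\theta$, the blocks of an observation are generated independently, as follows.

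* Draw a fair *switch*, on or off, and an independent cell $\Gamma$ uniform on $\{1,\dots,H\}$.
* If the switch is on, then with probability $2\delta$ set $Z=\sigma(\Gamma)Y$ and set the *flag* $F=Y$.
* In all other cases, let $Z$ be an independent fair sign and set $F=0$.

Layer $j$ contains the switches, cells and signs $Z$ of phase $j$, together with the flags of phase $j-1$. Apply the Lemma.

STEP 2. The individual rules.

The *selected block* of phase $j$ is the first block whose switch is off in all of the first $n_j$ observations. If there is none, which has probability at most $\eta$, select the first block.

Let $n$ be in phase $j$. For a new point, let $\rho$ be the common value of the nonzero flags in the selected blocks of earlier phases, with $\rho=0$ if all these flags vanish. Thus $\rho\in\{0,Y\}$, and
$$u:=\mathbf P\{\rho=0\}=(1-\delta)^{j-1}\ge2/3 .$$
From now on $\Gamma,Z,\sigma$ refer to the selected block of phase $j$. For $v\in\{\pm1\}^H$, let $g^v$ predict $\rho$ if $\rho\ne0$, and $v(\Gamma)Z$ otherwise.

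In Case I, the individual classifiers are the $2^H\le M$ classifiers $g^v$, repeated if necessary. In Case II, the first classifier reports whether $\rho=0$. The second reports $\rho$ if $\rho\ne0$, and $Z$ otherwise. The other $M-2$ report the digits of $\Gamma-1$ in base $K$. In both cases the pool contains $g^\sigma$, whose error is $u(1-\delta)/2$.

STEP 3. The regret.

For the moment ignore tag collisions. Given the training data, all arguments of $\phi_n$ in (1) are functions of $(\Gamma,Z)$ and of the cells, signs and flags of the earlier selected blocks. On $\{\rho=0\}$ the earlier flags vanish, and the earlier cells and signs are uniform and independent of $(Y,\Gamma,Z)$. Moreover, $(\Gamma,Z)$ is uniform, and the conditional mean of $Y$ given $(\Gamma,Z)$ is $\delta\sigma(\Gamma)Z$.

Treat a prediction outside $\{\pm1\}$ as $0$, and let $t_a\in[-1,1]$ be the mean of $Z\psi_n(X)$ over new points with $\rho=0$ and $\Gamma=a$. By the preceding paragraph, $t_a$ is determined by the map $\phi_n$ and does not otherwise depend on $\theta$. With $S=H^{-1}\sum_a\sigma(a)t_a$, the error of $\psi_n$ is at least $u(1-\delta S)/2$. By Remark A, whenever the training tags are distinct,
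$$r_n\ge\tfrac13\delta(1-S)-2\eta\ge-2\eta.\tag{3}$$

We bound $\mathbf ES$ by Assouad's method [15]. Condition on distinct training tags and on switches for which the selected block is off in the first $n_j$ observations. By part (b) of the Lemma, only the remaining $n-n_j\le\Delta-1$ observations of this block carry information about $\sigma$, and their flags are closed. Reversing $\sigma(a)$ changes the law of each such observation by a Kullback–Leibler divergence of at most
$$H^{-1}\,4\delta\operatorname{artanh}(2\delta)\le8.8\,\delta^2/H .$$
Pinsker's inequality gives
$$\mathbf E\,\sigma(a)t_a\le\sqrt{4.4(\Delta-1)\delta^2/H}\le1/4 .$$
Thus $1-S$ lies in $[0,2]$ and has mean at least $3/4$. It is therefore at least $1/4$ with probability at least $1/4$.

Since $\delta/12>\epsilon$, inequality (3) shows that, for small $\eta$, the prior average of $\mathbf P\{r_n>\epsilon\}$ is at least $1/5$ for every $n\le N$. Some distribution therefore satisfies the first assertion. For that distribution, (3) gives $R_N\ge\epsilon/5-3\eta\ge\epsilon/6$. ∎

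An unrestricted rule would defeat this construction by using the blocks that were not selected. The next construction hides no usable signal from the statistician.

**Proof of Theorem 3.**

STEP 1. Parameters.

Let $b=\log M$, and put
$$D=\max\{(Nb)^{1/5},b\},\qquad B=D/b\ge1,\qquad\delta=\big(\sqrt{Db}/N\big)^{1/3}.$$
Direct calculation gives
$$D=\max\{\delta\sqrt N,b\},\qquad\frac{N\delta^2}{D}=\frac1{\delta\sqrt B},\qquad\frac{\delta}{\sqrt B}=\min\Big\{\Big(\frac bN\Big)^{1/3},\frac{b^{3/5}}{N^{2/5}}\Big\}.\tag{4}$$
As $N/b\to\infty$, we have $\delta\sqrt B\to0$ and $N\delta^2\to\infty$, uniformly in $b\ge\log2$. Let $\beta\le1/2$ be a small absolute constant, to be fixed in Step 6. We take $N/b$ sufficiently large in terms of $\beta$.

Let $n_j=\lceil N/2\rceil+(j-1)\Delta$, where $\Delta=\lceil D/(4\delta^2)\rceil$, and let $J$ be the last index with $n_J\le N$. By (4),
$$J-1\le2/(\delta\sqrt B).\tag{5}$$
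Let $\kappa\in[\delta^2/2,\delta^2]$ be the Kullback–Leibler divergence of a sign with mean $\delta$ from a fair sign. Define $\omega_j$ by
$$\frac{\omega_j}{1-\omega_j}=\frac1{11}\exp(-n_j\kappa-b/2).$$
Since $\omega_j\le e^{-N\delta^2/4}\le\beta/2$, there is an odd integer $L_j$ with $\beta B\le L_j\omega_j\le2\beta B$.

STEP 2. The distributions.

Phase $j$ has coordinates $Z=(Z_0,\dots,Z_{L_j})$ and independent parameters $\theta_1,\dots,\theta_{L_j}\in\{0,1\}$, each with mean $\omega_j$. Coordinate $i$ is *informative* if $\theta_i=1$. Given $Y$ and the parameters, the coordinates are independent signs with means
$$\mathbf EZ_0=\delta Y/2,\qquad\mathbf EZ_i=\delta\theta_iY\quad(i\ge1).$$
Let $f_y$ be the mass function of $Z$ given $Y=y$ and the parameters. Given $(Y,Z)$, the flag $F$ of this phase equals $0$ with probability $\min\{f_+(Z),f_-(Z)\}/f_Y(Z)$, and equals $Y$ otherwise. Then
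$$\mathbf P\{Z=z,\ F=0\mid Y=y,\theta\}=\min\{f_+(z),f_-(z)\},\tag{6}$$
which does not depend on $y$.

Different phases have independent parameters, and are generated independently given $Y$ and the parameters. Layer $j$ contains the coordinates of phase $j$ and the flag of phase $j-1$. Until Step 7 we work directly with the open layers.

Given $Y$ and $\theta$, the probability of $F\ne0$ is the total variation distance between $f_+$ and $f_-$. By Le Cam's inequality [15], it is at most
$$\Big(1-\big(\textstyle\sum_z\sqrt{f_+(z)f_-(z)}\big)^2\Big)^{1/2}\le\delta\Big(1+\sum_i\theta_i\Big)^{1/2}.$$
The prior mean of the right side is at most $\delta\sqrt{2B}$.

Fix $n$ in phase $j$. Call the new point *undecided* if its flags from all earlier phases vanish. By (6), this event is independent of all labels and of all parameters and coordinates of phase $j$. By (5), its probability $u$ satisfies
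$$u\ge(1-\delta\sqrt{2B})^{J-1}\ge e^{-6}.\tag{7}$$

STEP 3. Critical coordinates.

All coordinates below belong to phase $j$, and we write $L=L_j$ and $\omega=\omega_j$. For $1\le i\le L$, put
$$\Lambda_i=\sum_{r=1}^n\log(1+\delta Y_rZ_{r,i}),$$
where $Z_{r,i}$ is coordinate $i$ of observation $r$. The pairs $(\theta_i,\Lambda_i)$ are iid. Given the training data, the $\theta_i$ are independent, and their means $\pi_i$ satisfy
$$\frac{\pi_i}{1-\pi_i}=\frac{\omega}{1-\omega}\,e^{\Lambda_i}.$$
Call $i$ *critical* if $|\Lambda_i-n_j\kappa|\le b/2$. This can be checked from the data, and it implies
$$\frac1{12M}\le\pi_i\le\frac1{12}.\tag{8}$$

We claim that there are absolute constants $c_1,c_2>0$ with
$$c_1/B\le\mathbf P\{i\text{ is critical}\mid\theta_i=1\}\le c_2/B.\tag{9}$$
Given $\theta_i=1$, the mean $n\kappa$ of $\Lambda_i$ is within $D/4$ of $n_j\kappa$. Its standard deviation is $\sqrt{n(1-\delta^2)}\operatorname{artanh}\delta$, which lies between $\delta\sqrt N/2$ and $2\delta\sqrt N$. The standardized summands are bounded by an absolute constant, so the Berry–Esseen theorem gives the normal approximation on every interval with error $O(N^{-1/2})$.

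If $D=b$, then $B=1$ and the critical interval contains all points within $1/8$ of a standard deviation of the mean. This gives (9). Otherwise $D=\delta\sqrt N>b$. The standardized interval then lies in $[-3/2,3/2]$ and has length between $1/(2B)$ and $2/B$. Since $N^{-1/2}=\delta/(bB)$ is negligible compared with $1/B$, (9) again follows.

Consequently, the expected number $\nu$ of coordinates that are both critical and informative satisfies
$$c_1\beta\le\nu=\mathbf E\sum_{i\text{ critical}}\pi_i\le2c_2\beta.\tag{10}$$

STEP 4. The individual rules.

Put $a_0=\delta/2$ and $a_l=\delta\pi_l$ for $l\ge1$. For a critical $i$, obtain $a^{(i)}$ from $a$ by replacing $a_i$ with $\delta$ and the entries of all other critical coordinates with $0$. For the new point, define
$$U=\sum_{l=0}^LZ_l\operatorname{artanh}a_l,\qquad U_i=\sum_{l=0}^LZ_l\operatorname{artanh}a^{(i)}_l .$$
On undecided points, let $g^{(0)}$ predict $\operatorname{sgn}U$ and let $g^{(i)}$ predict $\operatorname{sgn}U_i$, with $\operatorname{sgn}0=1$. On other points, all these classifiers copy a nonzero flag and are correct. The individual classifiers are $g^{(0)}$ and the $g^{(i)}$ for the first $M-1$ critical coordinates. Any remaining places are filled with $g^{(0)}$.

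For an undecided point, (6) shows that the earlier phases contribute the same factor to the posterior probabilities of both labels. The posterior probability of $Y=y$ is therefore proportional to $\prod_l(1+a_lyZ_l)$, and hence to $e^{yU}$. Thus $g^{(0)}$ minimizes the prior average of the error among all rules based on the open layers. It remains to show that $e_n$ is smaller on average than $\mathrm{err}(g^{(0)})$.

STEP 5. A formula for the gain.

Let $E_i$ be the event that there are at most $M-1$ critical coordinates, and that $i$ is the only one of them that is informative. These events are disjoint, so
$$\mathbf E[\mathrm{err}(g^{(0)})-e_n]\ge u\sum_i\mathbf E\Big[\mathbf I\{E_i\}\big(\mathbf I\{\operatorname{sgn}U\ne Y\}-\mathbf I\{\operatorname{sgn}U_i\ne Y\}\big)\Big].$$
Given the training data and $E_i$, the new pair $(Y,Z)$ has the following density with respect to the uniform distribution:
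$$\prod_l\big(1+a_l^{(i)}YZ_l\big)=A_ie^{YU_i},\qquad A_i=\prod_l\big(1-(a_l^{(i)})^2\big)^{1/2}.$$
Summing over the two labels gives
$$\mathbf E[\mathrm{err}(g^{(0)})-e_n]\ge u\sum_i\mathbf E_0\Big[\mathbf I\{E_i\}\,A_i\,|\sinh U_i|\,\mathbf I\{\operatorname{sgn}U\ne\operatorname{sgn}U_i\}\Big].\tag{11}$$
Under $\mathbf E_0$, the parameters and training data keep their joint law, while $Z_0,\dots,Z_L$ are fair signs independent of them and of each other.

STEP 6. Near ties are frequent.

We work under the law of $\mathbf E_0$. Fix $i$ and split $\{1,\dots,L\}\setminus\{i\}$ into two halves of equal size. For either half, let $S$ and $Q$ be the sums of $Z_l\operatorname{artanh}a_l$ over its noncritical and critical coordinates, respectively. Call the half *good* if:

1. none of its critical coordinates is informative;
2. it has fewer than $\lfloor M/2\rfloor$ critical coordinates;
3. the sum of its $\pi_l$ is at most $B$;
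4. $|Q|\le\delta/20$;
5. $|S|\le\delta\sqrt B$.

By (8) and (10), the expected number of critical coordinates is at most $12M\nu$. Also $\mathbf E\sum_l\pi_l\le2\beta B$. It follows that
$$\mathbf E_0Q^2\le1.21\,\delta^2\nu/12,\qquad\mathbf E_0S^2\le2.42\,\delta^2\beta B .$$
By Markov's inequality, the five conditions fail with probabilities at most $\nu$, $36\nu$, $2\beta$, $41\nu$ and $3\beta$. Fix $\beta$ so small that these sum to at most $1/2$.

The two halves are independent and identically distributed. Reversing all signs $Z_l$ in a half preserves its law and its goodness, and reverses its sum $S$. Let $S',S''$ be the sums of the two halves. Partition $[-\delta\sqrt B,\delta\sqrt B]$ into at most $11\sqrt B$ intervals $I$ of length at most $\delta/5$. Symmetry and the Cauchy–Schwarz inequality give
$$\mathbf P_0\{\text{both halves good},\ |S'+S''|\le\delta/5\}\ge\sum_I\mathbf P_0\{\text{good},\ S\in I\}^2\ge\frac1{44\sqrt B}.\tag{12}$$

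Suppose that the event in (12) occurs, that $i$ is critical and informative, and that $Z_0=-Z_i$. These three events are independent, and the last two have probabilities $\nu/L$ and $1/2$.

Conditions 1 and 2 then imply $E_i$. Condition 3 gives $A_i^2\ge1-\delta^2(2+2B)\ge1/4$. By (8), $\operatorname{artanh}a_i\le\delta/10$. Hence
$$Z_0U\ge\frac\delta2-\frac\delta5-\frac\delta{10}-\frac\delta{10}>0,\qquad Z_iU_i\ge\delta-0.55\,\delta-\frac\delta5=\frac\delta4 .$$
The signs of $U$ and $U_i$ thus differ, and the integrand in (11) is at least $\delta/8$. Since that integrand is always nonnegative, (7) and (10)–(12) yield
$$\mathbf E[\mathrm{err}(g^{(0)})-e_n]\ge e^{-6}\cdot\frac{c_1\beta}{2}\cdot\frac1{44\sqrt B}\cdot\frac\delta8=:c_3\frac{\delta}{\sqrt B}.$$

STEP 7. Completion of the proof.

Apply the Lemma. By its part (b), the prior average of the error of any rule is at least that of $g^{(0)}$ in the layered model, minus $\eta$. By Remark A, the prior average of $e_n$ rises by at most $2\eta$. For small $\eta$, every rule therefore has prior average regret at least
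$$\frac{c_3\delta}{2\sqrt B}\qquad\text{at every }n\in[N/2,N].\tag{13}$$
At all other sample sizes, including zero, let every individual classifier be the Bayes rule for the prior. The prior average regret is then nonnegative at those sizes. Averaging over $n$ and using (4) proves (a).

For (b), put $h=K^{M-2}$ and $N'=\lfloor N/h\rfloor$. Take $h$ disjoint copies of the construction with two classifiers and horizon $N'$. Give each copy probability $1/h$ and its own independent parameters and key. The first two individual rules operate within each copy, using the training points that fall in it. The other $M-2$ report the index of the copy in base $K$. A function of the $M$ outputs can then choose the better of the first two classifiers separately in each copy.

Given which copies the observations fall in, the data from other copies amount to independent randomization. By (13), the prior average regret at size $n$ is at least
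$$c_4\,(N')^{-2/5}\,\mathbf P\{N'/2\le\mathrm{Bin}(n,1/h)\le N'\},$$
where $c_4>0$ is absolute. If $N/h$ is large, Chebyshev's inequality shows that this probability is at least $1/2$ for $0.6N\le n\le0.9N$. Averaging over $n$ proves (b). ∎
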